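\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\MDBD}{\mathrm{MDBD}}
\newcommand{\SDDM}{\mathrm{SDDM}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\Mul}{\mathrm{Mul}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\title{Tight Bounds on Squaring and Mixing for High-Accuracy Approximation of Laplacian and SDDM Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $T$ discrete Binomial distributions ($\MDBD$) with $N$ trials induces a distribution $\gamma$ over $[0:N]$. Together with a Laplacian or $\SDDM$ matrix $D-M$, it defines the matrix polynomial $D-D\sum_i\gamma_i(D^{-1}M)^i$. For $N$ a power of two, Jindal and Kolev~\cite{JK15} sparsify this matrix by taking convex combinations of random walks and by squaring a random walk about $T\log N$ times. Every squaring is a call to a sparsification routine.

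We determine, up to constant factors, how many squarings the best scheme built from these two operations needs in the worst case. Let the spectral error satisfy $N^{-1/2}\leq\eps\leq(\log N)^{-C}$ for a suitable constant $C$, and put $L=\log(1/\eps)$. Then the answer is
\[
\Theta\big(\log N+\min\{T,\,L\log N\}\cdot L\big).
\]
If products of two different walks are also allowed, the second term shrinks by a factor of $\Theta(\log L)$. In particular, for $\eps=N^{-c}$ with fixed $c\in(0,1/2]$, the count $T\log N$ is optimal exactly when $T=O(\log^2N)$. For all larger $T$ the optimum is $\Theta(\log^3N)$ squarings, or $\Theta(\log^3N/\log\log N)$ products.

The lower bounds allow arbitrary real mixing weights and arbitrary reuse of intermediate walks, and they hold even if the scheme has to work only on one long cycle. They bound the number of operations of such schemes, not the running time of general algorithms.
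\end{abstract}

\section{Introduction}

Spielman and Teng~\cite{ST11} showed that every graph Laplacian has a sparse spectral approximation that can be found in nearly linear time. Peng and Spielman~\cite{PS14} showed how to sparsify the two-step matrix $D-MD^{-1}M$ without forming it, and they iterated this squaring step to obtain a parallel solver for $\SDDM$\footnote{An $\SDDM$ matrix is symmetric, diagonally dominant and positive definite, and has no positive entry off the diagonal.} systems.

Cheng et al.~\cite{CCLPT15} considered general random walk matrix polynomials of degree $N$. They gave a path sampling algorithm whose time is quadratic in $N$, and a repeated squaring algorithm for even monomials whose time is poly-logarithmic in $N$. Jindal et al.~\cite{JKPS17} made path sampling faster. Murtagh et al.~\cite{MRSV19} handled odd monomials by sparsifying the product of two different walks.

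Jindal and Kolev~\cite{JK15} took repeated squaring beyond monomials. Squaring the lazy walk $(1-p)I+pD^{-1}M$ a total of $\log N$ times yields Binomial coefficients, and averaging $T$ such chains yields any $\MDBD$ with $T$ components. Their chains share only the first squaring, so the two-step sparsifier is called about $T\log N$ times. The mixtures that they use to represent smooth densities have $T\geq N$.

Two other lines of work bear on whether this count can be reduced. In approximation theory, moment matching replaces a mixture by one with few components. Tight bounds on the number of components are due to Ma et al.~\cite{MWY24} for Gaussian mixtures and to Darrow~\cite{Dar26} for exponential sums that approximate power laws. Such lower bounds do not limit the number of squarings, because $s$ squarings can create exponentially many components.

In algebraic complexity, Erd\H{o}s~\cite{Erd60}, Yao~\cite{Yao76} and Pippenger~\cite{Pip80} studied the number of multiplications needed to compute given powers of $x$. Schnorr~\cite{Sch76} and Gashkov and Sergeev~\cite{GS12} proved lower bounds for monotone circuits when the exponents of the output form an additively thin set, such as a Sidon set. These results concern exact computation. A polynomial that is merely close to the target can have full support, and its circuit can store information in real weights.

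\section{Our Results}

We ask for the least number of squarings with which any algorithm of the above kind can approximate an $\MDBD$. We know of no earlier lower bound for this question beyond the degree bound $\Omega(\log N)$. Subsection~\ref{sub:model} defines the model, Subsection~\ref{sub:tight} states the bounds, and Subsection~\ref{sub:scope} describes their scope. Throughout, $\log$ is the binary logarithm and $N$ is a sufficiently large power of two.

\subsection{Squaring and Product Programs}\label{sub:model}

For numbers or symmetric matrices, $X\approx_\eps Y$ means $(1-\eps)Y\preceq X\preceq(1+\eps)Y$. A \emph{walk polynomial} is a polynomial $f$ with non-negative coefficients and $f(1)=1$. It is an \emph{$\MDBD$ polynomial} with $T$ components if
\[
f(x)=\sum_{j=1}^T\alpha_j(1-p_j+p_jx)^N,\qquad p_j\in(0,1),\quad\alpha_j>0,\quad\sum_j\alpha_j=1.
\]
Let $B=D-M$ be a Laplacian or $\SDDM$ matrix, where $D$ is positive diagonal and $M$ is symmetric and non-negative. We put $B_f=D-Df(D^{-1}M)$. We say that $g$ \emph{$\eps$-approximates} $f$ if
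\[
1-g(x)\approx_\eps1-f(x)\qquad\text{for all }x\in[-1,1].
\]
This holds if and only if $B_g\approx_\eps B_f$ for every $B$. Indeed, the eigenvalues of $D^{-1/2}MD^{-1/2}$ lie in $[-1,1]$, and each point of that interval is an eigenvalue for some two-vertex graph with self-loops.

A \emph{product program} of length $s$ is a sequence
\[
g_{-1}=1,\qquad g_0=x,\qquad g_i=u_iv_i\quad\text{for }i\in[1:s],
\]
where $u_i$ and $v_i$ are convex combinations of $g_{-1},\dots,g_{i-1}$. Its output is a convex combination of $g_{-1},\dots,g_s$. It is a \emph{squaring program} if $u_i=v_i$ for all $i$. Convex combinations are free, and their weights may depend on the target in any way.

A program records what an algorithm computes when its sparsifiers make no error. The algorithm of~\cite{JK15} is a squaring program of length $1+T(\log N-1)$. The high-degree monomial algorithms of~\cite{CCLPT15,MRSV19} are product programs.

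Let $\Sq(N,T,\eps)$ be the least $s$ such that every $\MDBD$ polynomial with at most $T$ components is $\eps$-approximated by a squaring program of length at most $s$. Define $\Mul(N,T,\eps)$ in the same way for product programs. We abbreviate
\[
L=\log(1/\eps),\qquad T^*=\min\{T,\,L\log N\}.
\]

\subsection{The Number of Squarings and Products}\label{sub:tight}

\begin{thm}[Tight Bounds]\label{thm:main}
For all $T\geq1$ and $N^{-1/2}\leq\eps\leq(\log N)^{-1000}$,
\[
\Sq(N,T,\eps)=\Theta(\log N+T^*L),\qquad
\Mul(N,T,\eps)=\Theta\Big(\log N+\frac{T^*L}{\log L}\Big).
\]
\end{thm}

The implied constants are absolute, and we have not optimized the exponent $1000$. The theorem combines the next two. The lower bound, proved in Sections~\ref{sec:hard} and~\ref{sec:chains}, is our main contribution. It needs only additive accuracy on $[0,1]$.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $T\geq1$ and $N^{-1/2}\leq\eps\leq(\log N)^{-1000}$. There is an $\MDBD$ polynomial $f$ with at most $T$ components for which the following holds. If a product program of length $s$ outputs $g$ with $|g-f|\leq2\eps$ on $[0,1]$, then $s=\Omega(\log N+T^*L/\log L)$. If it is a squaring program, then $s=\Omega(\log N+T^*L)$.
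\end{thm}

The matching programs are constructed in Section~\ref{sec:upper}.

\begin{thm}[Upper Bound]\label{thm:upper}
Let $T\geq1$ and $N^{-1/2}\leq\eps\leq1/4$. Then $\Sq(N,T,\eps)=O(\log N+T^*L)$ and $\Mul(N,T,\eps)=O(\log N+T^*L/\log L)$. Moreover, every walk polynomial of degree at most $N$ is $\eps$-approximated by a product program of length $O(L^2\log N/\log L)$.
\end{thm}

For $\eps=N^{-c}$ with fixed $c\in(0,1/2]$ we obtain $\Sq=\Theta(\min\{T,\log^2N\}\cdot\log N)$. At this accuracy, running one chain per component as in~\cite{JK15} is optimal up to $T=\Theta(\log^2N)$, and the optimal cost stops growing there. Also, in the range of Theorem~\ref{thm:main}, mixtures of $O(L\log N)$ Binomials are as hard for product programs as arbitrary walk polynomials of degree $N$.

\subsection{Scope of the Lower Bound}\label{sub:scope}

The lower bound survives if the program is designed for one graph.

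\begin{cor}[A Single Cycle Is Hard]\label{cor:cycle}
Let $T,\eps,f$ be as in Theorem~\ref{thm:lower}, and let $B$ be the Laplacian of the cycle on $n\geq7N/\eps$ vertices, where $4$ divides $n$. The bounds of Theorem~\ref{thm:lower} hold for every program whose output satisfies $B_g\approx_\eps B_f$.
\end{cor}

Non-negative weights guarantee that every intermediate matrix is again a Laplacian or $\SDDM$ matrix, as the sparsifiers require. They are also what makes the problem hard.

\begin{lem}[Subtraction Helps]\label{lem:signed}
Let $N^{-1/2}\leq\eps\leq1/4$. If arbitrary real linear combinations are free, then $O(\sqrt L\log N)$ squarings suffice to $\eps$-approximate any $\MDBD$ polynomial.
\end{lem}

At $\eps=N^{-1/2}$ this is $O(\log^{3/2}N)$, against $\Theta(\log^3N)$ with convex combinations. Both statements are proved in Appendix~\ref{app}.

We do not determine the dependence on $\eps$ outside the range of Theorem~\ref{thm:main}. For $(\log N)^{-1000}<\eps\leq1/4$, Theorem~\ref{thm:upper} is within a factor $O(L^2)=O((\log\log N)^2)$ of the degree bound. Our hard mixture is chosen at random and is not explicit. Path sampling algorithms~\cite{CCLPT15,JKPS17} are outside the model.

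\section{Background on Binomials and Exponentials}

\begin{fact}\label{fact}
Let $n\geq1$ be an integer.
\begin{enumerate}
\item[a.] If $\varphi$ is concave and non-decreasing on $[0,c]$ with $\varphi(0)=0$, and $a,b\in[0,c]$ satisfy $a\approx_\delta b$, then $\varphi(a)\approx_\delta\varphi(b)$.
\item[b.] For $w\in[0,1]$ we have $1-(1-w)^n\approx_{2/n}1-e^{-nw}$.
\item[c.] For $p\in(0,1]$, $t=np$ and $u\geq0$ we have $1-(1-p+pe^{-u})^n\approx_{4/t}1-e^{-tu}$.
\end{enumerate}
\end{fact}

\begin{proof}
Part a holds because $\varphi(w)/w$ is non-increasing. For the other parts we use $ye^{-y}\leq1-e^{-y}$ and $y^2e^{-y}\leq2(1-e^{-y})$ for $y\geq0$. Since $e^w(1-w)\geq1-w^2$,
\[
0\leq e^{-nw}-(1-w)^n\leq nw^2e^{-nw}\leq(2/n)(1-e^{-nw}),
\]
which is part b. For part c let $w=u/(1+u)\leq1-e^{-u}$. Then $e^{-tu}\leq(1-p+pe^{-u})^n\leq e^{-tw}$, where the first step is Jensen's inequality. If $u\leq1$, then $u-w\leq2w^2$ and $e^{-tw}-e^{-tu}\leq2tw^2e^{-tw}\leq(4/t)(1-e^{-tw})$. If $u>1$, then $w>1/2$ and $e^{-tw}\leq(2/t)(1-e^{-tw})$. Finally, $1-e^{-tw}\leq1-e^{-tu}$.
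\end{proof}

The next lemma is a relative error form of the standard local moment matching argument (see~\cite{MWY24,Dar26}).

\begin{lem}[Compression of One Scale]\label{lem:compress}
Let $a>0$, let $\alpha_t\geq0$ be weights on a finite subset of $[a,2a]$, and let $h\geq1$ be an integer. There are weights $\alpha'_t\geq0$ on the same set and with the same sum, at most $h$ of them non-zero, such that for all $\lambda\geq0$
\[
\sum_t\alpha'_t(1-e^{-t\lambda})\approx_{2^{1-h}}\sum_t\alpha_t(1-e^{-t\lambda}).
\]
\end{lem}

\begin{proof}
By Carath\'eodory's theorem for cones, $h$ points suffice to match the moments of orders $0,\dots,h-1$. Expand $e^{-t\lambda}=e^{-2a\lambda}\sum_{i\geq0}((2a-t)\lambda)^i/i!$. The terms with $i<h$ contribute equally under both sets of weights. Since $0\leq2a-t\leq a$, the other terms have a non-negative sum that is at most $2^{-h}(1-e^{-2a\lambda})\leq2^{1-h}(1-e^{-a\lambda})$. It remains to note that $1-e^{-a\lambda}\leq1-e^{-t\lambda}$ for every $t\geq a$.
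\end{proof}

\section{Short Programs for Matrix Polynomials Induced by $\MDBD$}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Let $\delta=2^{-h}$, where $h$ is $\lceil L\rceil$ plus a large integer constant. Then $\delta\geq N^{-2/3}\geq h/N$. Put $\lambda=1-x$ and $E_t=e^{-t\lambda}$. We write $F\sim G$ if $1-F\approx_{O(\delta)}1-G$ on $[-1,1]$. This relation is symmetric, is preserved by convex combinations, and can be chained a bounded number of times. It therefore suffices to produce an output $g\sim f$.

\begin{lem}[From Binomials to Exponentials]\label{lem:poisson}
If $p\leq1-h/N$, then $(1-p+px)^N\sim E_{pN}$. Otherwise $(1-p+px)^N\sim cx^N+(1-c)E_N$, where $c=(2p-1)^N$.
\end{lem}

\begin{proof}
Let $p\leq1-h/N$. If $p\lambda\leq1$, apply Fact~\ref{fact}.b. Otherwise $1<p\lambda\leq2-2h/N$, and both $(1-p\lambda)^N$ and $E_{pN}$ lie in $[0,\delta]$.

Let $p>1-h/N$, so that $p\approx_\delta1$. For $x\geq0$, Facts~\ref{fact}.a and~\ref{fact}.b show that $1-(1-p\lambda)^N$, $1-x^N$ and $1-E_N$ agree up to factors $1\pm O(\delta)$. For $-1/2\leq x\leq0$, the functions $(1-p\lambda)^N$, $x^N$ and $E_N$ all lie in $[0,2^{-N}]$. For $x\leq-1/2$ put $w=(1+x)p/(2p-1)\in[0,1]$. As $N$ is even and $w\approx_{O(\delta)}1+x$,
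\[
1-(1-p+px)^N=(1-c)+c\big(1-(1-w)^N\big)\approx_{O(\delta)}(1-c)(1-E_N)+c(1-x^N).\qedhere
\]
\end{proof}

All exponentials will branch off one common chain. Let $y_0=1-\lambda/N^2$, which is a convex combination of $1$ and $x$, and let $y_i=y_0^{2^i}$ for $i\leq3\log N$.

\begin{lem}[One Exponential]\label{lem:one}
Let $t\in[\delta,N]$. Given the polynomials $y_i$, a polynomial $G\sim E_t$ can be computed with $h$ squarings, or with $O(h/\log h)$ products.
\end{lem}

\begin{proof}
We have $-\ln y_0\approx_{O(\delta)}\lambda/N^2$. By Fact~\ref{fact}.a, $y_0^{\,n}\sim E_t$ for every real $n\approx_{O(\delta)}tN^2$. Since $2^h\leq tN^2\leq N^3$, we can write $tN^2=\omega2^{i+h}$ with $\omega\in(1/2,1]$ and an integer $0\leq i\leq3\log N-h$. Fact~\ref{fact}.c with $e^{-u}=y_i$ gives
\[
(1-\omega+\omega y_i)^{2^h}\sim y_i^{\,\omega2^h}\sim E_t,
\]
and the left side takes $h$ squarings.

With products we compute $y_i^{\,n'}\sim E_t$ for $n'=\lfloor\omega2^h\rfloor$ by Yao's method~\cite{Yao76}. Write $n'$ in base $2^w$, where $w=\lceil\frac12\log h\rceil$. Let $F_d$ be the product of $y_{i+wj}$ over the positions $j$ that carry the digit $d$. Then
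\[
y_i^{\,n'}=\prod_{d=1}^{2^w-1}F_d^{\,d}=\prod_{d=1}^{2^w-1}\big(F_dF_{d+1}\cdots F_{2^w-1}\big),
\]
which takes $O(h/w+2^w)=O(h/\log h)$ products.
\end{proof}

\begin{algorithm}[H]
\caption{A program for an $\MDBD$ polynomial $f$}\label{alg}
1. Replace $f$ by a convex combination of $x^N$ and at most $T$ functions $E_t$ with $t\leq N$ (Lemma~\ref{lem:poisson}).

2. Replace each $E_t$ with $t<\delta$ by $1-t+tx$.

3. Split $[\delta,N]$ into at most $2\log N$ dyadic intervals and apply Lemma~\ref{lem:compress} to each.

4. Compute $x^N$ and all $y_i$ by repeated squaring.

5. Replace each remaining $E_t$ by the polynomial of Lemma~\ref{lem:one}, and output the combination.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every replacement in Algorithm~\ref{alg} respects $\sim$. Step 4 uses $4\log N$ squarings, and at most $\min\{T,2h\log N\}=O(T^*)$ exponentials reach Step 5. This gives the bounds on $\Sq$ and $\Mul$.

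Now let $f=\sum_{i\leq N}\gamma_ix^i$ be any walk polynomial. Group the exponents $i\geq1$ by dyadic interval and by parity. Within a group, $x^i=\pm|x|^i$ with a common sign. Hence Lemma~\ref{lem:compress}, used with $-\ln|x|$ in place of $\lambda$, leaves $O(h\log N)$ exponents and changes $f(x)$ by at most $2\delta\sum_i\gamma_i(1-|x|^i)\leq2\delta(1-f(x))$. In each remaining exponent $i$, keep the $h$ leading bits and the last bit, and set the others to zero. By Fact~\ref{fact}.a this changes $x^i$ by $O(\delta)(1-|x|^i)\leq O(\delta)(1-x^i)$. Given the powers $x^{2^j}$, Yao's method computes each resulting monomial with $O(h/\log h)$ products.
\end{proof}

\section{A Hard Mixture of Binomials}\label{sec:hard}

We turn to Theorem~\ref{thm:lower}. The hard mixture repeats one random pattern of walk lengths at several widely separated scales, which we call blocks. In this section we show that the pattern has no short approximate addition chain, and that the coefficients of any good approximation concentrate on the pattern. In Section~\ref{sec:chains} we extract one chain per block from a program, using disjoint parts of the program for different blocks.

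All tolerances are powers of $q=\eps^{1/250}$. The assumptions on $\eps$ give
\[
N^{-1/500}\leq q\leq(\log N)^{-4}.
\]
So $q$ is as small, and $L$ as large, as we wish. Let $\ell=\lfloor c_0\log(1/q)\rfloor=\Theta(L)$. We choose the constant $c_0\in(0,1)$ so small that each factor $2^{O(\ell)}$ below is at most $q^{-1/2}$. The constants in these factors do not depend on $c_0$. The size of the pattern and the number of blocks are
\[
k=\min\{T,\ell^2\},\qquad\beta=\min\big\{\lfloor T/k\rfloor,\lfloor(\log N)/L\rfloor\big\}.
\]
They satisfy $\beta k\leq T$, $\beta k=\Omega(T^*)$ and $\beta k\leq\log^2N\leq q^{-1/2}$.

\subsection{The Pattern}

A \emph{pattern} is a vector $\theta=(\theta_1,\dots,\theta_k)$ with $\theta_j\in I_j=2^{-j/\ell}\cdot[1,1+\frac1{4\ell}]$. Every pattern satisfies
\begin{equation}\label{eq:gaps}
q\leq\theta_j<1,\qquad\theta_j/\theta_{j+1}\geq1+\tfrac1{3\ell},\qquad\theta_j-\theta_{j+1}\geq q,
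\end{equation}
and every $I_j$ has length at least $q$. We put $S=\{0,\theta_1,\dots,\theta_k\}$.

A \emph{noisy chain} of length $r$ is a sequence of reals $c_0'=0,c_1',\dots,c_r'$ such that for every $i\geq1$ there are $j,j'<i$ with $|c'_i-c'_j-c'_{j'}|\leq q^3$. It is a \emph{noisy doubling chain} if one can always take $j=j'$. A chain \emph{reaches} $\theta$ if every $\theta_j$ is within $q^3$ of one of its elements. The next lemma adapts the counting argument for addition chains~\cite{Erd60,Pip80}.

\begin{lem}[Hard Pattern]\label{lem:pattern}
There is a pattern $\theta$ with the following properties.
\begin{enumerate}
\item[a.] If $a,b,c,d\in S$ and $|a+b-c-d|<q^2$, then $\{a,b\}=\{c,d\}$ as multisets.
\item[b.] Every noisy doubling chain that reaches $\theta$ has length $\Omega(kL)$.
\item[c.] Every noisy chain that reaches $\theta$ has length $\Omega(kL/\log L)$.
\end{enumerate}
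\end{lem}

\begin{proof}
Choose the $\theta_j\in I_j$ uniformly and independently. If the two multisets in part a differ, then $a+b-c-d$ is a non-zero integer linear form in $\theta$. Its absolute value is below $q^2$ with probability at most $2q$. So part a fails with probability at most $2q(k+1)^4=o(1)$.

Given a chain, put $n_i=\lfloor c'_i/q^3\rfloor$ and call the set $\{n_0,\dots,n_r\}$ its trace. We have $n_i=n_j+n_{j'}+e_i$ with $e_i\in\{-1,0,1,2\}$. Hence chains of length $r$ have at most $(4r^2)^r$ traces. In a doubling chain the pointers $i\to j$ form a rooted tree with $r$ edges. The trace is determined by the shape of this tree and the edge labels $e_i$. There are at most $4^r$ shapes, and hence at most $16^r$ traces.

Fix a trace. If a chain with this trace reaches $\theta$, then each $\theta_j$ lies in $[(n-1)q^3,(n+2)q^3]$ for some $n$ in the trace. By~\eqref{eq:gaps} these $n$ decrease strictly with $j$, so there are at most $2^{r+1}$ ways to assign them. Each assignment has probability at most $(3q^2)^k\leq2^{-kL/250}$.

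Take $r=\lfloor c_1kL\rfloor$ for part b and $r=\lfloor c_1kL/\log L\rfloor$ for part c, with a small constant $c_1>0$. Since $k\leq L^2$, we have $\log r=O(\log L)$, and the union bound gives failure probability $o(1)$ in both cases. Shorter chains are covered by padding them with zeros.
\end{proof}

Fix such a pattern. For $b\in[1:\beta]$ let $\tau_b=Nq^{40b}$ be the scale of block $b$. Define
\[
\cA=\{\tau_b\theta_j:\ b\in[1:\beta],\ j\in[1:k]\},\qquad
f(x)=\frac1{\beta k}\sum_{t\in\cA}\Big(1-\frac tN+\frac tNx\Big)^N.
\]
Since $q^{40\beta}\geq N^{-40/250}$, every $t\in\cA$ satisfies $N^{4/5}\leq t<N$. Thus $f$ is an $\MDBD$ polynomial with $\beta k\leq T$ components.

\subsection{Every Approximation Concentrates on the Pattern}

From now on, $g$ is a walk polynomial with $|g-f|\leq2\eps$ on $[0,1]$, and $X$ is the random walk length with $\E[x^X]=g(x)$. We use the classical device of testing against a non-negative polynomial with double zeros at prescribed points.

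\begin{lem}[Localization]\label{lem:local}
For every block, with $\tau=\tau_b$,
\begin{enumerate}
\item[a.] $\E\big[e^{-X/\tau}\dist(X/\tau,S)\big]\leq q^{30}$;
\item[b.] $\Pr\big[|X/\tau-\theta_j|\leq q^{11}\big]\geq q^2$ for every $j\in[1:k]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Y$ be uniform on $\cA$. By Fact~\ref{fact}.c and $4N^{-4/5}\leq\eps$,
\begin{equation}\label{eq:laplace}
\big|\E e^{-uX}-\E e^{-uY}\big|\leq3\eps=3q^{250}\qquad\text{for all }u\geq0.
\end{equation}

\emph{The test functions.} Fix $a\in[q^{31}\tau,\tau/q]$ and let $J=\cA\cap[a/16,4a]$. Points of other blocks are at most $q^{40}\tau$ or at least $q^{-39}\tau$. So $J\subseteq\tau S$, and $|J|=O(\ell)$ by~\eqref{eq:gaps}. Put $m=\lceil50\log(1/q)\rceil$ and $z(y)=2^{-y/a}$. For $J'\subseteq J$ and $y\geq0$ define
\[
H_{J'}(y)=\big(4z(y)(1-z(y))\big)^m\prod_{t\in J'}\big(z(y)-z(t)\big)^2\in[0,1].
\]
This is a polynomial in $z(y)$ whose coefficients have absolute sum at most $8^m4^{|J|}\leq8q^{-150}\cdot2^{O(\ell)}$. Applying~\eqref{eq:laplace} to each power of $z$ gives
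\begin{equation}\label{eq:test}
|\E H_{J'}(X)-\E H_{J'}(Y)|\leq q^{99}/2.
\end{equation}
The function $H_J$ vanishes on $J$. Outside $[a/16,4a]$ we have $4z(1-z)\leq1/4$, so $H_J\leq q^{100}$ there. Therefore
\begin{equation}\label{eq:small}
\E H_J(X)\leq q^{99}.
\end{equation}

\emph{A lower bound near $a$.} Let $y$ lie in the window $W=[a,(1+1/m)a]$. Then $4z(1-z)=1-(1-2z)^2\geq1-m^{-2}$, so the first factor of $H_{J'}(y)$ is at least $1/2$. For $t\in[a/16,4a]$ the mean value theorem gives $|z(y)-z(t)|\geq|y-t|/(24a)$. The points of $J$ are at least $a/(48\ell)$ apart, so the $(i+1)$-st nearest one is at distance at least $ia/(96\ell)$ from $y$. Let $t_0$ be a nearest one. Using $n!/A^n\geq e^{-A}$, we get
\begin{equation}\label{eq:large}
H_{J\setminus\{t_0\}}(y)\geq\frac12\prod_{i=1}^{|J|-1}\Big(\frac i{2304\,\ell}\Big)^2\geq2^{-O(\ell)}\geq q^{1/2}.
\end{equation}
It follows that $H_J(y)\geq q\cdot(\dist(y,\tau S)/a)^2$. This is also true for empty $J$, since $\dist(y,\tau S)\leq y\leq2a$.

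\emph{Part a.} By~\eqref{eq:small} and the Cauchy--Schwarz inequality,
\[
\E\big[\dist(X/\tau,S)\cdot\mathbf 1_{X\in W}\big]\leq(a/\tau)\,q^{49}\leq q^{48}.
\]
The interval $[q^{31}\tau,\tau/q]$ is covered by $O(L^2)$ such windows. When $X$ is outside this interval, $e^{-X/\tau}\dist(X/\tau,S)\leq e^{-X/\tau}X/\tau\leq q^{31}$. The contributions add up to at most $q^{30}$.

\emph{Part b.} Take $a=\tau\theta_j$ and $H'=H_{J\setminus\{a\}}$. By~\eqref{eq:large}, $\E H'(Y)\geq H'(a)/(\beta k)\geq q$, so $\E H'(X)\geq q/2$ by~\eqref{eq:test}. If $|y-a|>q^{11}\tau$, then $|z(y)-1/2|\geq q^{12}$ and hence $H'(y)\leq q^{-24}H_J(y)$. Since $H'\leq1$, inequality~\eqref{eq:small} gives
\[
\Pr\big[|X-a|\leq q^{11}\tau\big]\geq q/2-q^{75}\geq q^2.\qedhere
\]
\end{proof}

\section{From Programs to Noisy Chains}\label{sec:chains}

Here we complete the proof of Theorem~\ref{thm:lower}. Fix a block with scale $\tau$, and let $\xi=e^{-1/\tau}$. All polynomials in this section have non-negative coefficients.

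\subsection{Sharp Polynomials}

We isolate the block by exponential tilting. For a non-zero polynomial $F=\sum_nF_nx^n$, let $Z_F$ take the value $n/\tau$ with probability $F_n\xi^n/F(\xi)$. Tilting respects both operations of a program. The variable $Z_{FG}$ is distributed as the sum of independent copies of $Z_F$ and $Z_G$. If $F=\sum_ia_iF^{(i)}$ with $a_i>0$, then $Z_F$ is the mixture of the $Z_{F^{(i)}}$ with weights $w_i=a_iF^{(i)}(\xi)/F(\xi)$.

For a random variable $Z$ let $\Delta(Z)=\min_c\E|Z-c|$. For independent $Z,Z'$ we have $\Delta(Z)\leq\Delta(Z+Z')\leq\Delta(Z)+\Delta(Z')$. Put
\[
\mu(F)=\E Z_F,\qquad\Psi(F)=q^{-11}\Delta(Z_F)+q^5\,\frac{F(1)}{F(\xi)}.
\]
We call $F$ \emph{sharp} if $\Psi(F)\leq2$. Thus $Z_F$ is concentrated, and the tilt retains a noticeable part of the mass of $F$. We call $F$ \emph{active} if it is sharp and $\mu(F)\geq q^5$. The polynomials $1$ and $x$ are sharp and not active.

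\begin{lem}[Inheritance]\label{lem:sharp}
Let $F$ be sharp.
\begin{enumerate}
\item[a.] $\E|Z_F-\mu(F)|\leq4q^{11}$.
\item[b.] If $F=GG'$, then $G$ and $G'$ are sharp and $\mu(F)=\mu(G)+\mu(G')$.
\item[c.] If $F=\sum_ia_iF^{(i)}$ with $a_i>0$, then some $F^{(i)}$ is sharp and satisfies $|\mu(F^{(i)})-\mu(F)|\leq4q^{11}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c$ attain $\Delta(Z_F)$. Then $|\mu(F)-c|\leq\Delta(Z_F)\leq2q^{11}$, which gives part a. Part b holds because $\Delta(Z_G)\leq\Delta(Z_F)$ and $G'(1)\geq G'(\xi)$, and symmetrically. For part c, observe that
\[
\Psi(F)=\sum_iw_i\Big[q^{-11}\,\E|Z_{F^{(i)}}-c|+q^5\,\frac{F^{(i)}(1)}{F^{(i)}(\xi)}\Big].
\]
Some bracket is at most $2$. The corresponding $F^{(i)}$ is sharp, and $|\mu(F^{(i)})-c|\leq2q^{11}$.
\end{proof}

The threshold for $\Psi$ is the same in the hypothesis and in the conclusion. So the lemma can be applied along paths of any length in a program.

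\begin{lem}[Blocks Do Not Share]\label{lem:disjoint}
A polynomial is active for at most one block.
\end{lem}

\begin{proof}
Scale $F$ so that $F(1)=1$, and let $V$ satisfy $\E[x^V]=F(x)$. Suppose that $F$ is active at scale $\tau$. Then $q^5/2\leq F(\xi)\leq\Pr[V\leq\tau/q]+e^{-1/q}$. By Lemma~\ref{lem:sharp}.a and Markov's inequality, $\Pr[Z_F\leq q^5/2]\leq8q^6$. Since $\Pr[V=n]\leq e^{n/\tau}\Pr[Z_F=n/\tau]$, we conclude that
\[
\Pr[V\leq\tau/q]\geq q^5/4\qquad\text{and}\qquad\Pr[V\leq q^5\tau/2]\leq16q^6.
\]
If $F$ were also active at a scale $\tau'\geq q^{-40}\tau$, the first inequality for $\tau$ would contradict the second for $\tau'$.
\end{proof}

\subsection{A Normal Form}

A Sidon set contains no sumset of two sets with two elements each. This fact underlies exact lower bounds for monotone circuits~\cite{GS12}. We need a robust version of it.

\begin{lem}[At Most One Wide Summand]\label{lem:sidon}
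Let $Z_1,Z_2,Z_3$ be independent and finitely supported, with $\E\dist(Z_1+Z_2+Z_3,S)\leq q^{25}$. Then at least two of them satisfy $\Delta(Z_i)\leq q^{11}/2$.
\end{lem}

\begin{proof}
By symmetry it suffices to prove the bound for one of $Z_1,Z_2$. Let $U,U'$ be copies of $Z_1$ and $V,V'$ copies of $Z_2$, independent of each other and of $Z_3$. Let $a,b,c,d$ be points of $S$ nearest to
\[
U+V+Z_3,\qquad U'+V'+Z_3,\qquad U'+V+Z_3,\qquad U+V'+Z_3,
\]
and let $\Gamma$ be the sum of the four distances. Then $\E\Gamma\leq4q^{25}$ and $|a+b-c-d|\leq\Gamma$. If $\Gamma<q^2$, Lemma~\ref{lem:pattern}.a gives $a=c$ or $a=d$, and so $|U-U'|\leq\Gamma$ or $|V-V'|\leq\Gamma$.

Put $K=\min\{1,|U-U'|\}$ and $K'=\min\{1,|V-V'|\}$. In all cases $KK'\leq\Gamma/q^2$. By independence $\E K\cdot\E K'\leq4q^{23}$, so we may assume $\E K\leq2q^{23/2}$. Since $S\subseteq[0,1]$, we have $|U-U'|\leq1+\Gamma$, and hence $|U-U'|\leq K+\Gamma$. Therefore
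\[
\Delta(Z_1)\leq\E|U-U'|\leq2q^{23/2}+4q^{25}\leq q^{11}/2.\qedhere
\]
\end{proof}

A product program can still multiply a wide polynomial by a sharp one, and so shift many walk lengths at once. We collect these shifts in a backward pass through the program, in the manner of reverse differentiation~\cite{BS83}.

\begin{lem}[Normal Form]\label{lem:normal}
Suppose that a product program of length $s\leq1/q$ outputs $g$. After exchanging $u_i$ and $v_i$ for some $i$, there are a set $\Lambda\subseteq[1:s]$ and sharp polynomials $A_i$ for $i\in\Lambda\cup\{s+1\}$, with $A_{s+1}=1$, such that:
\begin{enumerate}
\item[a.] for $i\in\Lambda$ we have $A_i=Q_iv_i$, where $Q_i$ is a non-negative combination of the $A_{i'}$ with $i'>i$;
\item[b.] every $\theta_j$ is within $q^5$ of $\mu(A_i)+\mu(g_{i'})$ for some $A_i$ and some sharp $g_{i'}$.
\end{enumerate}
For a squaring program, $\Lambda$ is empty.
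\end{lem}

\begin{proof}
We maintain an identity $g=R+\sum_iQ_ig_i$, in which $R$ has non-negative coefficients and each $Q_i$ is a non-negative combination of the $A_{i'}$ with $i'>i$ defined so far. Initially $R=0$ and the $Q_i$ are the output weights. For $i=s,\dots,1$ we process the term $P=Q_iu_iv_i$.

\textbf{Case 1:} $P(\xi)<q^5$. We move the term into $R$.

If Case 1 does not apply, we use that $P$ is coefficient-wise at most $g$. This gives $P(1)/P(\xi)\leq q^{-5}$ and, by Lemma~\ref{lem:local}.a, $\E\dist(Z_P,S)\leq q^{25}$. Call a factor $F\in\{Q_i,u_i,v_i\}$ narrow if $\Delta(Z_F)\leq q^{11}/2$. By Lemma~\ref{lem:sidon}, at least two of the three factors are narrow. The product of two narrow factors is sharp, since both terms of $\Psi$ are at most $1$.

\textbf{Case 2:} $u_i$ and $v_i$ are narrow. Then $g_i$ is sharp, and we keep the term.

\textbf{Case 3:} exactly one of $u_i,v_i$ is narrow, say $v_i$. This cannot happen if $u_i=v_i$. Now $Q_i$ is narrow, so $A_i=Q_iv_i$ is sharp, and we put $i$ into $\Lambda$. Write $u_i=\sum_{j<i}a_jg_j$. We delete the term $P=A_iu_i$ and add $a_jA_i$ to $Q_j$ for every $j<i$.

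At the end, $R(\xi)\leq sq^5\leq q^4$, and $g-R$ is a non-negative combination of products $F=A_ig_{i'}$ of two sharp polynomials. Each of them satisfies $\E|Z_F-\mu(F)|\leq8q^{11}$. Suppose that part b fails for $\theta_j$. Then Markov's inequality gives $\Pr[|Z_F-\theta_j|\leq q^{11}]\leq16q^6$ for all these $F$. As $g(\xi)\leq1$,
\[
\E\big[e^{-X/\tau}\cdot\mathbf 1_{|X/\tau-\theta_j|\leq q^{11}}\big]\leq q^4+16q^6.
\]
By Lemma~\ref{lem:local}.b the left side is at least $e^{-2}q^2$, a contradiction.
\end{proof}

\subsection{Extracting the Chain}

\begin{lem}[Chain Extraction]\label{lem:extract}
Suppose that a product program of length $s\leq1/q$ outputs $g$, and that $r$ entries of the list $(u_i,v_i,g_i)_{i\in[1:s]}$ are active. Then a noisy chain of length at most $r+k$ reaches $\theta$. For a squaring program, a noisy doubling chain of length at most $r$ reaches $\theta$.
\end{lem}

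\begin{proof}
We apply Lemma~\ref{lem:normal} and build the chain in three stages, starting from the element $0$.

\textbf{Stage 1.} Append $\mu(g_i)$ for all active $g_i$, in increasing order of $i$. The mean of every sharp $g_j$ is now within $q^5$ of an element: of itself if $g_j$ is active, and of $0$ otherwise. By Lemma~\ref{lem:sharp}.c, the mean of a sharp $u_i$ or $v_i$ is then within $2q^5$ of $0$ or of $\mu(g_j)$ for an active $g_j$ with $j<i$. If $g_i$ is active, then $u_i$ and $v_i$ are sharp. So $\mu(g_i)=\mu(u_i)+\mu(v_i)$ is within $4q^5\leq q^3$ of a sum of two earlier elements.

For a squaring program we can take the same element twice, and we have a doubling chain. It reaches $\theta$ by Lemma~\ref{lem:normal}.b, because $\Lambda$ is empty and $\mu(A_{s+1})=0$. This proves the second claim.

\textbf{Stage 2.} Go through $i\in\Lambda$ in decreasing order, and append $\mu(A_i)$ if $v_i$ is active. We show by induction that these steps are legal, and that after step $i$ the number $\mu(A_i)$ is within $2(s+1-i)q^5$ of an element. This is true for $i=s+1$.

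Let $i\in\Lambda$. The factors $Q_i$ and $v_i$ of $A_i$ are sharp. By Lemma~\ref{lem:sharp}.c there is $i'>i$ with
\[
|\mu(A_i)-\mu(A_{i'})-\mu(v_i)|\leq4q^{11}.
\]
If $v_i$ is not active, then $\mu(v_i)<q^5$. So $|\mu(A_i)-\mu(A_{i'})|\leq2q^5$, and the induction continues. If $v_i$ is active, then $\mu(v_i)$ is within $2q^5$ of an element from Stage 1. So $\mu(A_i)$ is within $(2s+3)q^5\leq q^3$ of a sum of two earlier elements, and we may append it.

\textbf{Stage 3.} By Lemma~\ref{lem:normal}.b, every $\theta_j$ is within $(2s+2)q^5\leq q^3$ of a sum of two elements. Append $\theta_1,\dots,\theta_k$.

The first two stages together append at most $r$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f$ be the polynomial of Section~\ref{sec:hard}. If $s>1/q$, then $s>\log^4N$ and both bounds hold. So assume $s\leq1/q$. By Lemma~\ref{lem:disjoint}, there is a block for which only $r\leq3s/\beta$ entries of the list $(u_i,v_i,g_i)_{i\in[1:s]}$ are active. We apply Lemmas~\ref{lem:extract} and~\ref{lem:pattern} to this block.

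For a squaring program we get $r=\Omega(kL)$, and so $s=\Omega(\beta kL)=\Omega(T^*L)$. For a product program we get $r+k=\Omega(kL/\log L)$. As $L$ is large, this implies $r=\Omega(kL/\log L)$, and so $s=\Omega(T^*L/\log L)$.

Finally, $\deg g\leq2^s$, while Lemma~\ref{lem:local}.b gives $\deg g\geq\tau_1\theta_1/2\geq N^{4/5}/2$. Hence $s=\Omega(\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g$ $\eps$-approximates a walk polynomial $f$, then $|g-f|\leq\eps$ on $[0,1]$. So Theorem~\ref{thm:lower} gives the lower bounds, and Theorem~\ref{thm:upper} gives the upper bounds.
\end{proof}

\appendix

\section{The Cycle and Signed Weights}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
The walk on the cycle has eigenvalues $\cos(2\pi i/n)$. They include $0$ and $1$, and consecutive ones differ by at most $2\pi/n\leq\eps/N$. The hypothesis gives $|g-f|\leq\eps$ at the eigenvalues in $[0,1]$. On $[0,1]$ the polynomial $g$ is non-decreasing and $f$ is $N$-Lipschitz. Comparing a point with its two neighbouring eigenvalues gives $|g-f|\leq2\eps$ on all of $[0,1]$, so Theorem~\ref{thm:lower} applies.
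\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signed}]
We use the notation of Section~\ref{sec:upper} and perform Steps 1, 2 and 4 of Algorithm~\ref{alg}. For each dyadic interval in $[\delta,N]$, choose $i$ such that $tN^2/2^i\in[h,4h]$ for all $t$ in the interval, and put $z=y_i\in(0,1]$. Then $E_t\sim z^{j+\phi}$ with an integer $j\in[h,4h]$ and $\phi\in[0,1)$.

The binomial series gives $z^\phi=1-\sum_{d\geq1}a_d(1-z)^d$ with $a_d\geq0$ and $\sum_da_d\leq1$. Dropping the terms with $d>h$ changes $z^{j+\phi}$ by at most
\[
z^h(1-z)^{h+1}\leq4^{-h}(1-z)\leq\delta(1-z^{j+\phi}).
\]
So all exponentials of one interval together can be replaced by one real polynomial in $z$ of degree at most $5h$. By Paterson and Stockmeyer~\cite{PS73}, a real polynomial of degree $d$ can be evaluated with $O(\sqrt d)$ products when linear combinations are free. A product costs two squarings, since $4uv=(u+v)^2-(u-v)^2$. There are $O(\log N)$ intervals, so the total is $O(\sqrt L\log N)$.
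\end{proof}

\end{document}
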